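# The Limits of Veto Power in Convex Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The proportional veto core lets each coalition of agents veto a fraction of the models proportional to its size. For arbitrary utilities this cannot be improved, but convex learning problems allow veto power to be distributed very differently. We determine how differently, up to universal constants, for continuous quasi-concave utilities on a convex body of models. To each assignment of veto power we associate a combinatorial quantity, its *tension*. If the tension is at least 15, we construct an instance with hinge losses in which every model is blocked. If it is below a small universal constant, every instance has a model that no coalition blocks by strict improvements. This holds for all numbers of agents and all dimensions, and veto power may depend on the identity of a coalition. Consequences include an exact integral test for robustness to an unknown, sufficiently small fraction of outliers, and the critical exponent in a trade-off between robustness and minority rights. The existence proof rests on a dimension-free Carathéodory theorem for sets of large volume.

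## 1. Introduction

In federated learning (FL), agents with different data must settle on one model. Chaudhury et al. (2024) proposed to judge a model by the volume of the models that a coalition would prefer to it. A model is in the *proportional veto core* (PVC) if any coalition containing an $\alpha$ fraction of the agents can improve on it only within a $1-\alpha$ fraction of the model space. They proved that such models exist, up to an arbitrarily small error, for all measurable utilities.

The PVC serves two purposes. It protects minorities, since a small coalition can rule out an $\alpha$ fraction of the models. It also limits the influence of outliers: after discarding any $\delta$ fraction of the agents, the rest can improve only within a $\delta$ fraction of the models.

For unrestricted preferences these rates are optimal (Moulin, 1981). The examples that show this are not convex, and convexity does help. For linear utilities on a polytope, each agent can veto a $1/e$ fraction of the models, however many agents there are (Alamdari et al., 2024). This raises our question: *Which veto powers can be granted simultaneously in convex federated learning?*

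**Our approach.** We identify one kind of obstruction. It consists of coalitions $T_0,\dots,T_k$ with no common member, where $k$ is at most the dimension. The coalition $T_0$ may veto an $\varepsilon$ fraction of the models, while each later $T_j$ can block with a set of improvements of relative volume only $\varepsilon e^{-\Omega(j)}$. We show that such a sequence rules out stability. Up to constants, nothing else does.

**Our results.** Theorem 1 makes this precise for continuous quasi-concave utilities on a convex body, with blocking by strict improvements. It has the following consequences when the dimension is unrestricted.

- The outlier guarantee $\delta$ can be replaced by $e^{-L(\delta)}$, for all sufficiently small $\delta$ at once, if and only if the nonincreasing function $L$ is integrable at $0$. Thus $\exp(-1/(\delta\ln^2(1/\delta)))$ is attainable and $\exp(-1/(\delta\ln(1/\delta)))$ is not.
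- For sufficiently small $\delta$ and $\alpha$, an outlier guarantee $\exp(-\delta^{-\gamma})$ with $0<\gamma<1$ is compatible with minority veto power $\exp(-\alpha^{-\beta})$ if $\beta>\gamma/(1-\gamma)$. It is incompatible if $\beta<\gamma/(1-\gamma)$.
- For large $n$, every agent can keep the PVC's individual guarantee while the bound for a sufficiently small multiple of $n/\ln n$ outliers improves from $\Theta(1/\ln n)$ to $O(1/n)$.

The main tool is Theorem 2. If a point is an average of the centroids of convex sets that each occupy at least a $b$ fraction of a convex body, then it lies in the convex hull of $O(1+\ln(1/b))$ of those sets, in any dimension.

Our constants are far apart, and the existence proof does not give an efficient algorithm.

### 1.1. Related work

Moulin (1981) introduced the PVC and showed that proportional veto power is the largest anonymous assignment that is stable for unrestricted preferences. Chaudhury et al. (2024) gave the volumetric version studied here. Alamdari et al. (2024) applied it to policy aggregation and derived their $1/e$ guarantee from Grünbaum's inequality. Chooi et al. (2026) studied the query complexity of the approximate PVC. These works treat particular assignments of veto power.

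The closest characterization concerns the all-or-nothing case, in which a coalition either has no power or can block with any improvement. For convex preferences in $\mathbb R^d$, stability is then guaranteed exactly when every $d+1$ empowered coalitions share a member. This is due to Greenberg (1979) for quota rules, and to Schofield (1984) and Strnad (1985) in general, following Nakamura (1979). Theorem 1 extends it to partial veto power. We borrow two standard devices from that literature: Condorcet cycles for instability, and a fixed point followed by Carathéodory's theorem for stability.

Dimension-free versions of Carathéodory's theorem, such as Maurey's lemma and those of Adiprasito et al. (2020), approximate a point in a norm. Theorem 2 represents the point exactly and uses relative volume in place of a norm.

## 2. Theoretical Guarantees

A *convex instance in dimension $d$* consists of a compact convex set $P\subset\mathbb R^d$ with nonempty interior and continuous quasi-concave utilities $u_1,\dots,u_n:P\to\mathbb R$. Let $\mu$ be the uniform probability measure on $P$. For a coalition $\emptyset\ne T\subseteq[n]$, define the convex set

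$$B_T(\theta)=\{x\in P: u_i(x)>u_i(\theta)\text{ for all }i\in T\}.$$

A *veto function* $v$ assigns a number $v(T)\in[0,1]$ to each coalition. The coalition $T$ *blocks* $\theta$ if $\mu(B_T(\theta))>1-v(T)$. A model is *stable* if no coalition blocks it. We call $v$ *feasible in dimension $d$* if every convex instance in that dimension has a stable model. The PVC corresponds to $v(T)=|T|/n$.

**Remark 1.** We use strict improvements, as do Alamdari et al. (2024) and Chooi et al. (2026). Chaudhury et al. (2024) allow some members of a blocking coalition to be indifferent. The two sets of improvements have equal volume when level sets are null, and our impossibility results hold under either convention.

**Remark 2.** Raising $v([n])$ to $1$ does not affect feasibility. Given a stable $\theta$, maximize $\sum_i u_i$ over the models that all agents weakly prefer to $\theta$.

### 2.1. Two Limits on the Proportional Veto

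Without convexity, the outlier guarantee cannot be improved even if all other guarantees are dropped.

**Example 1.** Split the models into $k$ cells of equal volume and the agents into $k$ equal groups. Let the groups rank the cells by the $k$ cyclic shifts of one order. For every model, some $k-1$ groups prefer an entire cell, of measure $1/k$.

With convexity, any gain over the PVC must come at another coalition's expense.

**Example 2.** Let $P=[0,1]$. Give the members of $T$ utility $x$ and the members of a disjoint coalition $T'$ utility $1-x$. A stable $\theta$ satisfies $v(T)\le\theta\le1-v(T')$. Hence feasibility requires $v(T)+v(T')\le1$.

### 2.2. Definition of Tension

For coalitions $S$ and $T$, put

$$\kappa(S,T)=\ln\left(1+v(S)\cdot\frac{v(T)}{1-v(T)}\right).$$

We set $\kappa(S,T)=0$ if $v(S)=0$, and $\kappa(S,T)=\infty$ if $v(S)>0$ and $v(T)=1$.

**Definition 1 (Tension).** A *$d$-chain* is a sequence of coalitions $T_0,\dots,T_k$ with $1\le k\le d$ and $\bigcap_jT_j=\emptyset$. The *tension* of $v$ in dimension $d$ is

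$$\tau_d(v)=\max_{d\text{-chains}}\ \min_{1\le j\le k}\frac{\kappa(T_0,T_j)}{j},$$

or $0$ if there is no $d$-chain.

**Theorem 1.** *Let $c=10^{-11}$. For all $n,d\ge1$ and every veto function $v$:*

*(a) If $\tau_d(v)\ge15$, then $v$ is not feasible in dimension $d$. This holds even when $P$ is a simplex and each agent's loss $-u_i$ is a weighted sum of hinge functions.*

*(b) If $\tau_d(v)\le c$, then $v$ is feasible in dimension $d$.*

We prove part (a) in Section 3 and part (b) in Section 4.

### 2.3. Consequences of the Characterization

**Tension determines blocking thresholds up to a universal power.**

**Corollary 1.** *If $v$ is feasible in dimension $d$, then $\tau_d(v)<15$. Conversely, if $\tau_d(v)<15$, then $v'=1-(1-v)^{c/15}$ is feasible in dimension $d$.*

*Proof.* The first claim is Theorem 1(a). For the second, let $p=c/15$ and define $\kappa'$ from $v'$. Since $v'\le v$ and $x\mapsto x^p$ is concave, whenever $v(T)<1$ we have

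$$\kappa'(S,T)\le\ln\big(1-v(S)+v(S)(1-v(T))^{-p}\big)\le p\,\kappa(S,T).$$

The bound $\kappa'\le p\kappa$ is immediate when $v(T)=1$. Thus $\tau_d(v')\le c$. □

**The Nakamura number governs approximate stability.** Let $\mathcal W$ be a family of coalitions with empty intersection. Its *Nakamura number* $N$ is the least size of a subfamily with empty intersection.

**Corollary 2.** *Let $v=1-b$ on $\mathcal W$ and $v=0$ elsewhere. If $d\le N-2$, then $v$ is feasible for every $b\in[0,1]$. If $d\ge N-1$, then $v$ is feasible when $b\ge e^{-c(N-1)}$ and infeasible when $b\le e^{-16(N-1)}$.*

*Proof.* Only chains within $\mathcal W$ can have positive value. The tension is therefore $0$ for $d\le N-2$, and $\ln(1/b-1+b)/(N-1)$ otherwise. Apply Theorem 1. □

**Size-based veto functions.** Suppose now that $v(T)$ is a nondecreasing function of $|T|$. We write $v(t)$ and $\kappa(t,t')$ in terms of coalition sizes.

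**Proposition 1.** *For $\sigma>0$, we have $\tau_d(v)\ge\sigma$ if and only if, for some $t\in[n]$,*

$$\Phi_\sigma(t):=\sum_{s=1}^{n-1}\min\left\{d,\left\lfloor\frac{\kappa(t,n-s)}{\sigma}\right\rfloor\right\}\ge t.$$

*Proof.* Fix $T_0$ of size $t$. Let $s_j$ count the $s\in[n-1]$ with $\kappa(t,n-s)\ge\sigma j$. By monotonicity, these values of $s$ are $1,\dots,s_j$. A sequence has empty intersection exactly when the complements of $T_1,\dots,T_k$ cover $T_0$. Hence a chain of value at least $\sigma$ starts at $T_0$ exactly when $\sum_{j\le d}s_j\ge t$. This sum equals $\Phi_\sigma(t)$. □

Write $\alpha(T)=|T|/n$ and $\delta(T)=1-|T|/n$. In the next three proofs, $v$ is the smallest nondecreasing veto function that encodes the stated requirements and has $v(n)=1$. This loses nothing, by Remark 2 and because $B_T$ shrinks as $T$ grows.

**Corollary 3 (Integral test).** *Let $L:(0,1/2)\to[0,\infty)$ be nonincreasing. The following are equivalent.*

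*(i) There is $\delta_0\in(0,1/2)$ such that every convex instance, for all $n$ and $d$, has a model $\theta$ with $\mu(B_T(\theta))\le e^{-L(\delta(T))}$ whenever $0<\delta(T)\le\delta_0$.*

*(ii) $\int_0^{1/2}L<\infty$.*

*Proof.* For $s\le\delta_0n$ we have $\kappa(t,n-s)\le L(s/n)$, with equality when $t=n$. All other terms of $\Phi_\sigma(t)$ vanish, and $\Phi_\sigma(t)=0$ for $t\le n/2$.

If (ii) holds, then $\Phi_c(t)\le(n/c)\int_0^{\delta_0}L<n/2$ for small $\delta_0$, so $\tau_d(v)<c$.

If (ii) fails, then $\frac1n\sum_{s\le\delta_0n}L(s/n)\to\infty$ for every $\delta_0$. Taking $n$ and then $d$ large gives $\Phi_{15}(n)\ge n$. □

**Corollary 4 (Minorities and outliers).** *Fix $\gamma\in(0,1)$ and $\beta>0$. For $\delta_0\in(0,1/2)$, consider the requirements*

$$\mu(B_T(\theta))\le\begin{cases}\exp(-\delta(T)^{-\gamma})&\text{if }0<\delta(T)\le\delta_0,\\ 1-\exp(-\alpha(T)^{-\beta})&\text{if }\alpha(T)\le\delta_0.\end{cases}$$

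*If $\beta>\gamma/(1-\gamma)$, then for some $\delta_0$ every convex instance has a model meeting them. If $\beta<\gamma/(1-\gamma)$, then for every $\delta_0$ some convex instance has none.*

*Proof.* Put $p=\beta(1-\gamma)/\gamma$. Implied constants depend only on $\beta$ and $\gamma$.

Suppose $p>1$, and take $\delta_0$ small. Terms with $s>\delta_0n$ have $\kappa<c$ and do not contribute to $\Phi_c$. For $t\ge(1-\delta_0)n$, the preceding proof gives $\Phi_c(t)<t$.

For smaller $t$ with $v(t)>0$, we have $v(t)=e^{-M}$, where $M=\alpha^{-\beta}$ and $\alpha\le\min\{t/n,\delta_0\}$. With $\delta=s/n\le\delta_0$, the quantity $\kappa(t,n-s)$ is at most both $\delta^{-\gamma}$ and $\exp(\delta^{-\gamma}-M)$. It is therefore below $c$ unless $\delta^{-\gamma}\ge M/2$. Consequently,

$$\Phi_c(t)\le\frac nc\int_0^{(M/2)^{-1/\gamma}}\delta^{-\gamma}\,d\delta=O(n\alpha^p)<n\alpha\le t.$$

Now suppose $p<1$. Fix a small rational $\alpha$, and let $M=\alpha^{-\beta}$, $t=\alpha n$ and $d\ge M$. Every $s\le n(2M)^{-1/\gamma}$ has $\kappa(t,n-s)\ge M$. For large $n$ with $t$ integral, this gives $\Phi_{15}(t)=\Omega(n\alpha^p)\ge t$. □

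Example 2 alone would only require $\beta\ge\gamma$.

Following Chaudhury et al. (2024), call $\theta$ *rankwise proportional* if $\mu(B_{\{i\}}(\theta))\le1-1/n$ for all $i$.

**Corollary 5.** *For sufficiently large $n$, every convex instance has a rankwise proportional model $\theta$ with $\mu(B_T(\theta))\le2/(cn)$ for every $T$ omitting at most $cn/(3\ln n)$ agents.*

*Proof.* If either $v(t)$ or $v(n-s)$ equals $1/n$, then $\kappa(t,n-s)<c$. The remaining terms occur only for $t>n/2$. There are at most $cn/(3\ln n)$ of them, each with $\kappa\le\ln n$. For these $t$ we obtain $\Phi_c(t)\le n/3<t$. □

By Example 2, the order $1/n$ is optimal.

## 3. Instances with No Stable Model

We first construct regions of a simplex whose volumes decay at most exponentially with their index, regardless of how many regions there are.

**Lemma 1.** *Let $P$ be a $d$-dimensional simplex, $1\le k\le d$, and $\varepsilon\in(0,1]$. There are affine functions $z_0,\dots,z_k$ with sum zero such that the sets $C_j=\{x\in P:z_i(x)>0\text{ for all }i\ne j\}$ satisfy*

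$$\mu(C_0)>1-\varepsilon,\qquad \mu(C_j)>\varepsilon e^{-14j}\quad(1\le j\le k).$$

*Proof.* Use barycentric coordinates $x_0,\dots,x_d$. Let $W=2/\varepsilon$ and define

$$z_i=\frac{Wx_0}{i^2}-\frac{x_i}{i^4}\quad(1\le i\le k),\qquad z_0=-\sum_{i=1}^kz_i.$$

A uniform point of $P$ is obtained by normalizing independent mean-one exponential variables $X_0,\dots,X_d$. The $z_i$ are homogeneous, so we may evaluate their signs at $X$ itself.

For $i\ge1$ we have $\Pr[z_i\le0]=1/(1+Wi^2)$. The union bound gives $1-\mu(C_0)<\pi^2/(6W)<\varepsilon$.

Fix $j\ge1$ and let $w=WX_0$. The event $w\in[j^{-2},2j^{-2}]$ places $X_0$ in a subinterval of $[0,1]$ of length $\varepsilon/(2j^2)$. Its probability is at least $\varepsilon/(2ej^2)>\varepsilon e^{-2j}$. Conditional on any such $w$, the following three events are independent.

1. *$z_i>0$ for all $i>j$.* This means $X_i<wi^2$ for these $i$. Its probability is at least
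$$\prod_{i>j}(1-e^{-i/j})\ge\exp\Big(-2\sum_{i>j}e^{-i/j}\Big)\ge e^{-j}.$$
These $z_i$ sum to at most $w/j\le2j^{-3}$.

2. *$0<z_i<j^{-4}$ for all $1\le i<j$.* This places $X_i$ in $(wi^2-(i/j)^4,\,wi^2)\subseteq[0,2]$. Its probability is at least $e^{-2j}(j!/j^j)^4\ge e^{-6j}$. These $z_i$ sum to at most $j^{-3}$.

3. *$X_j>5j$.* This has probability $e^{-5j}$ and implies $z_j<2j^{-4}-5j^{-3}\le-3j^{-3}$.

Together the events imply $z_0>0$, so the point lies in $C_j$. Multiplying the four probability bounds proves the claim. □

We now let the agents rank these regions cyclically.

*Proof of Theorem 1(a).* Take a $d$-chain with $\kappa(T_0,T_j)\ge15j$ for all $j\ge1$. Then $\varepsilon:=v(T_0)$ is positive, and

$$1-v(T_j)\le\frac{\varepsilon}{e^{15j}-1}\le\varepsilon e^{-14j}\qquad(j\ge1).$$

Apply Lemma 1. For sufficiently small $\eta>0$, the sets $C_j'=\{x\in P:z_i(x)\ge\eta\text{ for all }i\ne j\}$ satisfy $\mu(C_j')>1-v(T_j)$ for $0\le j\le k$.

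Define hinge functions $\ell_i=\max\{0,\eta-z_i\}$, and choose $\Lambda>1$ with $\ell_i<\Lambda\eta$ on $P$ for every $i$. Since the chain has empty intersection, each agent can be given a label $g$ such that the agent is not in $T_g$. An agent with label $g$ has loss

$$-u(x)=\sum_{i=0}^k\Lambda^{-((i-g)\bmod(k+1))}\,\ell_i(x).$$

These utilities are continuous and concave.

Consider any $\theta\in P$. Since the $z_i$ sum to zero, some $i$ has $z_i(\theta)\le0$, and hence $\ell_i(\theta)\ge\eta$. Let $j=(i+1)\bmod(k+1)$.

Every member of $T_j$ has a label different from $j$. If such an agent gives $\ell_i$ weight $\omega$, it therefore gives $\ell_j$ weight $\omega/\Lambda$. Its loss at $\theta$ is at least $\omega\eta$. On $C_j'$ only $\ell_j$ can be nonzero, so its loss there is less than $\omega\eta$. Thus $C_j'\subseteq B_{T_j}(\theta)$, and $T_j$ blocks $\theta$. □

## 4. Existence of Stable Models

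Write $D(\rho\|\nu)$ for relative entropy, and $\ln_+x=\max\{0,\ln x\}$. We use three standard facts.

- **Grünbaum (1960).** A closed half-space containing the centroid of a convex body contains at least a $1/e$ fraction of its volume.
- **Prékopa (1973).** The image of a log-concave probability density under a surjective affine map is a log-concave density. A log-concave density on $\mathbb R$ has a log-concave distribution function.
- **The Donsker–Varadhan formula** (see Dupuis & Ellis, 1997, Section 1.4). For probability measures on $P$ and measurable $g$ bounded below,
$$\int g\,d\rho\le D(\rho\|\nu)+\ln\int e^g\,d\nu.\tag{1}$$
Moreover, $D(\rho\|\nu)$ is the supremum of $\int g\,d\rho-\ln\int e^g\,d\nu$ over continuous $g$. In particular, it is convex in $\rho$.

### 4.1. A Carathéodory Theorem for Large Sets

**Theorem 2.** *Let $K_1,\dots,K_N\subseteq P$ be compact convex sets with $\mu(K_a)\ge b>0$. Let $\theta$ be a convex combination of their centroids, and suppose some closed half-space containing $\theta$ has $\mu$-measure at most $q$. Then $\theta$ lies in the convex hull of at most $C(1+\ln_+(q/b))$ of the sets, where $C=4\cdot10^8$.*

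One can always take $q=1$. The theorem follows from a statement about mixtures.

**Lemma 2.** *Let $\nu$ be a probability measure with a log-concave density on $P$, and let $L$ be a positive integer. Let $\sum_{a=1}^Nw_a\rho_a$ be a mixture of probability measures, with $\rho_a$ supported on a compact set $K_a\subseteq P$ and $\sum_aw_aD(\rho_a\|\nu)\le L$. Then some mixture $\sum_aw_a'\rho_a'$, with $\rho_a'$ supported on $K_a$, has the same mean and at most $10^8L$ nonzero weights.*

The idea is to minimize an entropy cost that favors few components. If many small components survive, we obtain a projection in which $\nu$ is both spread out and concentrated.

*Proof.* **Step 1: An extremal mixture.** For a finite measure $M=w\rho$ of mass $w$, define

$$E(M)=w\big(D(\rho\|\nu)+L\big)=\int\ln\frac{dM}{d\nu}\,dM-w\ln w+Lw,$$

with $E(0)=0$, and $E(M)=\infty$ unless $M\ll\nu$. The Donsker–Varadhan formula expresses $E$ as a supremum of weakly continuous linear functionals, so $E$ is weakly lower semicontinuous.

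Let $A=2\cdot10^7$ and

$$\varphi(t)=\begin{cases}2t-At^2/2&0\le t\le1/A,\\ t+1/(2A)&t\ge1/A.\end{cases}$$

This function is increasing, concave and $2$-Lipschitz, and $t\le\varphi(t)\le2t$.

Minimize $\sum_a\varphi(E(M_a))$ over nonnegative measures $M_a$ on $K_a$ whose sum is a probability measure with the required mean. A minimizer exists by weak compactness. From now on, $M_a=w_a\rho_a$ denotes this minimizer and $E_a=E(M_a)$. Comparison with the original mixture gives $\sum_aE_a\le4L$. Hence at most $4AL$ indices have $E_a\ge1/A$.

Let $r=26L$. Since $4AL+r\le10^8L$, it suffices to rule out a set $S$ of $r$ indices with $0<E_a<1/A$. Suppose such a set exists. Its total weight is at most $r/(AL)<1/2$, so $R=\sum_{a\notin S}M_a$ has mass at least $1/2$. Let $\rho$ be the normalization of $R$. By convexity,

$$D(\rho\|\nu)\le8L.\tag{2}$$

**Step 2: Second-order optimality.** Write $\hat x=(x,1)\in\mathbb R^{d+1}$. For $a\in S$, let $m_a$ be the mean of $\rho_a$ and let $D_a=D(\rho_a\|\nu)$. Let $Y$ be the matrix with columns

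$$\frac1{E_a}\int\hat x\,dM_a=\frac{\hat m_a}{D_a+L}\qquad(a\in S).$$

The matrix $J=\int\hat x\hat x^\top dR$ is positive definite, since $R$ is nonzero and absolutely continuous. Put $Q=Y^\top J^{-1}Y$.

Given $\xi\in\mathbb R^S$, define $h(x)=-\langle J^{-1}Y\xi,\hat x\rangle$. Then

$$\int h\,\hat x\,dR=-Y\xi,\qquad\int h^2\,dR=\xi^\top Q\xi.$$

For small $\eta>0$, consider the two perturbations

$$M_a^\pm=\begin{cases}(1\pm\eta\xi_a/E_a)M_a&a\in S,\\(1\pm\eta h)M_a&a\notin S.\end{cases}$$

Both are nonnegative and preserve the total mass and the mean.

For $a\in S$ we have $E(M_a^\pm)=E_a\pm\eta\xi_a$. The average of the two values of $\varphi$ is thus $\varphi(E_a)-A\eta^2\xi_a^2/2$.

For $a\notin S$, the inequality $(1+t)\ln(1+t)\le t+t^2$ and the concavity of $-w\ln w$ give

$$\tfrac12\big(E(M_a^+)+E(M_a^-)\big)\le E_a+\eta^2\int h^2\,dM_a.$$

By the properties of $\varphi$, the average of its two values is at most $\varphi(E_a)+2\eta^2\int h^2\,dM_a$.

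Summing and using minimality, we obtain $2\xi^\top Q\xi\ge A\|\xi\|_2^2/2$. Hence $Q\succeq(A/4)I$.

Define the affine map $G:\mathbb R^d\to\mathbb R^S$ by $G(x)=Q^{-1}Y^\top J^{-1}\hat x$. It satisfies $\int GG^\top dR=Q^{-1}$. With $\mathbf e_a$ denoting the standard basis vectors, we get

$$G(m_a)=(D_a+L)\mathbf e_a,\qquad\int\|G\|_2^2\,d\rho\le\frac{8r}{A}.\tag{3}$$

**Step 3: The image of $\nu$ is spread out.** Let $y=\int G\,d\rho$. By (3), $\|y\|_1\le r\sqrt{8/A}\le L/2$.

For $a\in S$, let $t_a=L/(D_a+L)\le1$ and $\pi_a=t_a\rho_a+(1-t_a)\rho$. Convexity and (2) give $D(\pi_a\|\nu)\le9L$. The points $y_a=\int G\,d\pi_a$ satisfy $y_a-y=L\mathbf e_a-t_ay$. The simplex $\Delta$ with vertices $y$ and $(y_a)_{a\in S}$ therefore has volume

$$\frac{|\det(LI-yt^\top)|}{r!}=\frac{L^r\,|1-\langle t,y\rangle/L|}{r!}\ge\frac{L^r}{2\,r!}\ge26^{-r}.$$

In particular, $G$ is surjective. The image of $\nu$ under $G$ then has a log-concave density $f$, which we take upper semicontinuous. Let its maximum be $F=f(y^*)$, and put $U=\ln(F/f)$.

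The function $U$ is convex and nonnegative, and $U((x+y^*)/2)\le U(x)/2$. A change of variables gives $\int e^{-U/2}\le2^r\int e^{-U}$. Equivalently, $\int e^{U\circ G/2}\,d\nu\le2^r$.

Apply (1) with $g=U\circ G/2$ to $\rho$ and to each $\pi_a$. By Jensen's inequality, $U\le18L+r\ln4$ at the vertices of $\Delta$, and hence throughout $\Delta$. Since $\int_\Delta f\le1$, it follows that

$$F\le e^{18L}\,104^r.\tag{4}$$

**Step 4: The image of $\nu$ is concentrated.** Apply (1) to $\rho$ with $g=-A\|G\|_2^2/8$. The Gaussian integral gives $\int e^g\,d\nu\le F(8\pi/A)^{r/2}$. Combining (2), (3) and (4),

$$-r\le26L+r\ln104+\frac r2\ln\frac{8\pi}{A}.$$

As $r=26L$, this says $A\le8\pi e^4\cdot104^2<1.5\cdot10^7$, a contradiction. □

*Proof of Theorem 2.* Let $\rho_a$ be uniform on $K_a$, and choose a mixture $\bar\rho=\sum_aw_a\rho_a$ with mean $\theta$. Then $\bar\rho\le\mu/b$, and $\theta$ is interior to $P$.

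Choose a nonconstant affine function $z$ with $z(\theta)=0$ and $\mu(z\le0)\le q$. The function $t\mapsto\ln\mu(z\le t)$ is concave, finite near $0$, and not maximal at $0$. It therefore has a positive supergradient there. After rescaling $z$, we have

$$\mu(z\le t)\le qe^t\qquad\text{for all }t\in\mathbb R.$$

Write $z_+$ and $z_-$ for the positive and negative parts of $z$. Define the log-concave probability measure $d\nu=Z^{-1}e^{-2z_+}d\mu$. Its normalizing constant satisfies

$$Z=\int_0^\infty2e^{-2t}\mu(z\le t)\,dt\le2q.$$

Let $\ell=\ln_+(q/b)$. Since $z$ has mean zero under $\bar\rho$,

$$\int z_+\,d\bar\rho=\int z_-\,d\bar\rho\le\int_0^\infty\min\{1,(q/b)e^{-t}\}\,dt\le\ell+1.$$

Consequently,

$$\sum_aw_aD(\rho_a\|\nu)\le\ln(2q/b)+2(\ell+1)\le3(\ell+1).$$

Apply Lemma 2 with $L=\lceil3(\ell+1)\rceil\le4(\ell+1)$. The mean of each remaining component lies in its set $K_a$, which proves the theorem. □

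### 4.2. From Instability to a Chain

With Theorem 2 available, we can complete the characterization.

*Proof of Theorem 1(b).* Suppose every model of some convex instance is blocked. We will find a $d$-chain of value at least $1/(40C)>c$.

**A fixed point.** If $T$ blocks a model $x$, then $B_T(x)$ contains a compact convex set $K$ with $\mu(K)>1-v(T)$. By continuity of the utilities, $K\subseteq B_T(x')$ for all $x'$ near $x$. Compactness yields finitely many pairs $(T_a,K_a)$ and a continuous partition of unity $(w_a)$ on $P$ such that

$$\mu(K_a)>1-v(T_a),\qquad K_a\subseteq B_{T_a}(x)\ \text{ whenever }w_a(x)>0.$$

Call $a$ *weak* if $v(T_a)\le1/e$. For weak $a$, let $p_a$ be the centroid of $P$. It belongs to $K_a$, since otherwise a separating half-space would violate Grünbaum's inequality. For every other $a$, let $p_a$ be the centroid of $K_a$.

Brouwer's theorem gives a model with $\theta=\sum_aw_a(\theta)p_a$. Discard the indices with $w_a(\theta)=0$. Among those remaining, give the name $0$ to one minimizing $v(T_a)$. Put $q=v(T_0)$, so that $\mu(P\setminus K_0)<q$.

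**Selecting few sets at each scale.** Let $I=\{a:p_a\notin K_0\}$. No index in $I$ is weak: if any remaining index is weak, then so is $0$, and $K_0$ contains the centroid of $P$.

For $a\in I$, some closed half-space contains $p_a$ and misses $K_0$. Grünbaum's inequality gives $\mu(K_a)/e<q$. Define

$$x_a=\frac{q}{\mu(K_a)}>\frac1e,\qquad y_a=2+\ln x_a>1.$$

Since $v(T_a)>1/e$ and $1-v(T_a)<\mu(K_a)$,

$$\kappa(T_0,T_a)\ge\ln(1+x_a/e)=\ln(1+e^{y_a-3})\ge y_a/10.\tag{5}$$

For the last inequality, note that $\ln(1+e^{y-3})$ exceeds $1/10$ at $y=1$ and has derivative above $1/10$ for $y\ge1$.

Partition $I$ into classes $I_h=\{a\in I:2^h\le y_a<2^{h+1}\}$ for $h\ge0$. For each nonempty class, let $\theta_h$ be the average of its points $p_a$, with weights proportional to $w_a(\theta)$.

If $\theta_h\in K_0$, select nothing from this class. Otherwise, a closed half-space containing $\theta_h$ misses $K_0$ and so has measure at most $q$. Theorem 2, with $b=q\exp(2-2^{h+1})$, then selects at most $C2^{h+1}$ sets from the class whose convex hull contains $\theta_h$.

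It follows that $\theta$ lies in the convex hull of $K_0$ and the selected sets.

**The chain.** Choose a finite subset $X$ of the union of these sets with $p_0\in X$ and $\theta\in\operatorname{conv}X$. We have $\theta\ne p_0$, since $K_0\subseteq B_{T_0}(\theta)$. The ray from $p_0$ through $\theta$ leaves $\operatorname{conv}X$ through a face of dimension at most $d-1$. Applying the classical Carathéodory theorem in that face shows that $K_0$ and at most $d$ selected sets already have $\theta$ in their convex hull. Rename these selected sets $K_1,\dots,K_k$, in nondecreasing order of class.

If an agent $i$ belonged to all of $T_0,\dots,T_k$, the convex set $B_{\{i\}}(\theta)$ would contain $K_0,\dots,K_k$ and hence $\theta$. This is impossible. Thus $k\ge1$, and $T_0,\dots,T_k$ is a $d$-chain.

Finally, if $K_j$ comes from class $h$, then

$$j\le\sum_{h'=0}^hC2^{h'+1}\le4C\,2^h\le4Cy_j.$$

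By (5), $\kappa(T_0,T_j)\ge j/(40C)$ for every $j\ge1$, as required. □

## 5. Discussion

In convex federated learning, proportional veto power is one of many feasible choices, and tension describes those choices up to universal constants. The integral test and the exponent $\gamma/(1-\gamma)$ do not depend on the constants. Guarantees for a federation of realistic size do, and our value of $c$ is far too small for that purpose. For instance, part (b) recovers the PVC itself only in the weakened form of Corollary 1.

Two further questions remain open. Our counterexamples use piecewise linear losses with widely varying weights, so linear utilities, the case study of Chaudhury et al. (2024), may support more veto power. Also, the PVC has a simple sequential elimination procedure, whereas our proof uses Brouwer's theorem. We do not know whether stable models for veto functions of small tension can be computed efficiently.
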